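# The Exact Price of Learning in Markov Decision Processes with Recursive Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for reinforcement learning with recursive optimized certainty equivalents (OCEs) apply the risk measure within each episode and take a plain expectation across episodes. We ask what learning costs when the agent applies the same recursion to her whole interaction with the environment. For every real-valued utility, we give an exact formula for the limiting minimax regret per episode and a deterministic algorithm that attains it. The worst-case limit is zero if and only if the OCE is coherent. For entropic risk and the mean-variance model with risk aversion $\beta$, it is $\Theta(\min\{H,\beta SAH^3\})$, where $S$, $A$ and $H$ are the numbers of states, actions and steps. For weak risk aversion we also find the leading constant. It is determined by the best constant in Hoeffding's lemma for the OCE.

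## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that reflects the agent's attitude toward risk. Xu, Gao and He (2023) proposed a general formulation for episodic Markov decision processes (MDPs), in which an optimized certainty equivalent (OCE) is applied to the continuation value at every step. It covers entropic risk, conditional value-at-risk (CVaR) and the mean-variance model, and its main motivation is time consistency. A learner who uses policy $\pi^k$ in episode $k$ is judged by

$$E\Big[\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)\Big].\tag{1}$$

This regret treats two effects of a transition differently. An unlucky transition lowers the reward left in the current episode, and that loss is evaluated by the OCE. It also misleads the learner and worsens her later policies, and that loss is only averaged. An agent who has recursive OCE preferences would apply them to both.

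We therefore ask: *how much does this agent lose by not knowing the model, when her recursion runs through all $KH$ steps?* We call this loss the *lifetime regret*. It equals (1) if the agent is risk neutral, or if her policies are fixed in advance. For a risk-averse learner it behaves very differently.

- The minimax lifetime regret per episode converges, and we identify the limit exactly (Theorem 1).
- For every utility, a one-step quantity determines the worst-case limit within a factor $O(H)$. This limit vanishes exactly for coherent OCEs (Theorem 2).
- For weak risk aversion the limit is asymptotic to $\kappa SAH^3/3$, where $\kappa$ is the best constant in Hoeffding's lemma for the OCE (Theorem 3).
- For entropic risk and the mean-variance model, every algorithm that makes (1) sublinear has almost the largest possible lifetime regret (Proposition 1). Value iteration with a much larger bonus is optimal up to a logarithm for large $K$ (Theorem 4).

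The main idea is to treat the candidate models as agents who share one utility, hold different beliefs and pool their risks. The pool has its own Bellman equation. The dual solution of this equation gives the lower bound. The primal solution gives side bets, which tell the learner how to reweight the models. The two bounds meet because there is no duality gap.

### 1.1 Related Work

Regret (1) is studied by Fei et al. (2020) for entropic risk, by Du et al. (2023) for iterated CVaR, by Xu et al. (2023) for OCEs, and by Liang and Luo (2023) for Lipschitz risk measures. Mortensen and Talebi (2026) study sample complexity for discounted recursive OCEs. These works do not apply the risk measure to the learning process. To our knowledge, lifetime regret for recursive OCEs has not been studied, but two special cases have close relatives.

For a coherent OCE, duality turns lifetime regret into regret against an adversary who picks transitions from unknown uncertainty sets. Appel and Kosoy (2025) prove a $\sqrt K$ bound for that problem, so the sufficiency of coherence is essentially theirs. Tian et al. (2021) and Liu et al. (2026) treat the related problem of Markov games with an unobserved opponent. For a general OCE the adversary pays a finite price for each distortion, which these results do not take into account.

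For entropic risk, lifetime regret is a logarithmic moment generating function of realized regret. It is thus related to the work of Fan and Glynn (2021) and Simchi-Levi et al. (2022) on regret tails in bandits, whose change-of-measure idea underlies Proposition 1. Bonuses inversely proportional to the visit count appear in the latter paper and, for risk-neutral MDPs, in Lee and Oh (2025). Theorem 4 uses such a bonus.

Our formula resembles the decision-estimation coefficient of Foster et al. (2021), with a divergence dictated by the utility. Here it is the exact limit of the minimax regret per episode. We also draw on risk sharing (Wilson, 1968; Barrieu and El Karoui, 2005), approachability (Blackwell, 1956), optimistic exponential weights (Zhang, 2022), and betting among models (Appel and Kosoy, 2025). Our hard instances adapt those of Domingues et al. (2021).

**Paper Organization.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the results, Section 5 outlines the main proof, and Section 6 concludes. Complete proofs are in the Appendix.

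## 2 Problem Formulation

### 2.1 The Optimized Certainty Equivalent

Throughout, $u:\mathbb R\to\mathbb R$ is nondecreasing and concave, with $u(0)=0$ and $1\in\partial u(0)$. For a distribution $p$ and a function $X$ on a finite set, write $pX=\sum_sp(s)X(s)$ and

$$OCE_p(X)=\sup_{\lambda\in\mathbb R}\Big\{\lambda+\sum_sp(s)u(X(s)-\lambda)\Big\}.$$

We drop the subscript when $X$ is regarded as a random variable. We use the following standard facts (Ben-Tal and Teboulle, 2007). The supremum is attained in $[\min X,\max X]$. The OCE is monotone and concave in $X$, commutes with adding constants, and lies between $\min X$ and $pX$. Finally,

$$OCE_p(X)=\min_q\{qX+D(q\|p)\},\qquad D(q\|p)=\sup\{-qY:OCE_p(Y)\ge0\},\tag{2}$$

where $q$ ranges over distributions. The penalty $D$ is nonnegative, vanishes at $q=p$, and is infinite unless $q\ll p$.

| Name | Utility $u(t)$ | Penalty $D(q\Vert p)$ |
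|---|---|---|
| Mean | $t$ | $0$ if $q=p$, else $\infty$ |
| Entropic risk | $(1-e^{-\beta t})/\beta$ | $\mathrm{KL}(q\Vert p)/\beta$ |
| CVaR | $\min\{t,0\}/\alpha$ | $0$ if $q\le p/\alpha$, else $\infty$ |
| Mean-variance | $t-\beta t^2/2$ up to $t=1/\beta$, then constant | $\chi^2(q\Vert p)/(2\beta)$ |

Here $\beta>0$. The OCE is *coherent* if $OCE(cX)=c\,OCE(X)$ for all $c>0$ and all finitely valued $X$.

### 2.2 Episodic MDPs and Lifetime Regret

There are $S$ states, $A$ actions and $K$ episodes of length $H\ge2$. Every episode starts at $s_1$. For a triple $z=(h,s,a)$, the reward $r(z)=r_h(s,a)\in[0,1]$ is known. For $h<H$ the next state has an unknown law $P_z$. After step $H$ the state is reset to $s_1$, and all penalties at that step are taken to be zero. Let $\mathcal P$ be the set of all kernels $P=(P_z)$. The optimal values are

$$V^P_H(s)=\max_ar_H(s,a),\qquad V_h^P(s)=\max_a\{r(z)+OCE_{P_z}(V^P_{h+1})\}.$$

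We abbreviate $V^P=V_1^P(s_1)$.

An algorithm maps each history $\tau$ to a distribution over actions. It may depend on $u$, $r$ and $K$. Its *lifetime value* is $J=J_1(s_1)$, where $J_{KH+1}=0$ and

$$J_t(\tau)=\sum_a\mathbf{algo}(a\mid\tau)\Big[r(z)+OCE_{P_z}\big(J_{t+1}(\tau,a,\cdot)\big)\Big].$$

Here $z$ consists of the current step, the current state and $a$. By backward induction, the largest lifetime value for a known $P$ is $KV^P$. The *lifetime regret* is

$$LR(P,\mathbf{algo},K)=KV^P-J.$$

The algorithm's own coin tosses are averaged in this definition. Evaluating them in a risk-averse way would change none of our results, since it can only lower $J$ and our algorithms are deterministic.

## 3 The OCE-Pool Algorithm

Let $\mu$ be a Borel probability measure on $\mathcal P$. Define its *pooled value* by $W^\mu_H(s)=\max_ar_H(s,a)$ and

$$W_h^\mu(s)=\max_a\Big\{r(z)+\min_q\Big[qW_{h+1}^\mu+\int D(q\|P_z)\,\mu(dP)\Big]\Big\}.\tag{3}$$

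These values lie in $[0,\infty]$, with $0\cdot\infty=0$. Lemma 4 shows that the minima are attained. Write $W^\mu=W_1^\mu(s_1)$. If $\mu$ is the point mass at $P$, then $W^\mu=V^P$.

The algorithm solves a regularized version of (3). Assume $K\ge SH$ and set

$$L=\sqrt{HK/S}\ge H,\qquad m=\lceil SKH(2L+|u(-H)|)\rceil,\qquad\iota=\log(m+1).$$

Let $\mathcal N\subset\mathcal P$ consist of the kernels whose entries are multiples of $1/m$, so that $\log|\mathcal N|\le S^2AH\iota$. A *bet* for $P$ at $z$ is a function $Y$ of the next state with $OCE_{P_z}(Y)\ge0$ and $\|Y\|\le L$, where $\|\cdot\|$ is the maximum norm.

**Algorithm 1 (OCE-Pool).** Start with scores $Z_P=0$ for $P\in\mathcal N$. In each episode, do the following, breaking ties by a fixed rule.

1. Set $\mu(P)\propto\exp(Z_P/(HL))$.
2. Put $\hat Q_H=r_H$ and $\hat V_h(s)=\max_a\hat Q_h(s,a)$. For $h=H-1,\dots,1$, compute
$$\hat Q_h(s,a)=r(z)+\max_{(Y_P)}\min_{s'}\Big\{\hat V_{h+1}(s')-\sum_{P\in\mathcal N}\mu(P)\Big[Y_P(s')+\frac{\|Y_P\|^2}L\Big]\Big\},\tag{4}$$
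where each $Y_P$ ranges over the bets for $P$ at $z$. Store a maximizer $(Y_{P,z})$.
3. Play greedily with respect to $\hat Q$. Let $z_h=(h,s_h,a_h)$ be the triples visited.
4. Add $V^P+\sum_{h<H}Y_{P,z_h}(s_{h+1})$ to each score $Z_P$.

**Remark 1.** In (4), the models insure the continuation value by taking gambles that each of them finds acceptable. A model gains weight when it promises a high value and when its gambles pay off.

**Remark 2.** The set $\mathcal N$ is exponentially large, so OCE-Pool is not computationally efficient. Theorem 4 gives an efficient alternative for entropic risk and the mean-variance model.

## 4 Main Results

Define the *price of learning* and its worst case over reward functions by

$$\Gamma(r)=\sup_\mu\Big\{\int V^P\mu(dP)-W^\mu\Big\},\qquad\Gamma^*=\sup_r\Gamma(r).$$

Both lie in $[0,H]$, and both involve only a single episode.

**Theorem 1.** *Fix $u$ and $r$. For every algorithm and every $K$,*

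$$\sup_{P\in\mathcal P}LR(P,\mathbf{algo},K)\ge K\,\Gamma(r).$$

*Conversely, as $K\to\infty$,*

$$\sup_{P\in\mathcal P}LR(P,\textbf{OCE-Pool},K)=K\,\Gamma(r)+o(K).$$

To evaluate $\Gamma^*$, we measure how far the OCE is from coherent. For $w,t\in(0,1]$, let

$$\delta_y(w)=\sup_X\{OCE(X)-w\,OCE(X/w)\},\qquad\omega(t)=\sup_{0<w\le t}w\,\delta_H(w),$$

where $X$ ranges over finitely valued random variables in $[0,y]$. The next assumption is needed only for lower bounds.

**Assumption 1.** $S\ge4$, $A\ge2$ and $H\ge4\ell+2$, where $\ell=\lceil\log_A(S-2)\rceil$.

**Theorem 2.** *Under Assumption 1, every utility satisfies*

$$\frac{SAH}{64}\,\omega\Big(\frac1{SAH}\Big)\le\Gamma^*\le2SAH\,\omega\Big(\frac1{SA}\Big).$$

*The two sides differ by a factor of at most $128H$, and $\Gamma^*=0$ if and only if the OCE is coherent. Moreover, for all $r$, $P$ and $K\ge SH$,*

$$LR(P,\textbf{OCE-Pool},K)\le2SAH\,\omega\Big(\frac1{SA}\Big)K+3\iota\sqrt{S^3A^2H^5K}.\tag{5}$$

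Next we consider weak risk aversion. Let $u_\beta(t)=u(\beta t)/\beta$, and define the *Hoeffding constant*

$$\kappa(u)=\sup_{X\text{ nonconstant}}\frac{E[X]-OCE(X)}{(\max X-\min X)^2}.$$

It satisfies $\kappa(u_\beta)=\beta\kappa(u)$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\kappa(u)<\infty$. For the utility $u_\beta$,*

$$\big(\kappa(u)-o(1)\big)\frac{\beta(S-2)(A-1)(H-\ell-1)^3}3\le\Gamma^*\le\kappa(u)\frac{\beta SAH^3}3,$$

*where $o(1)$ tends to zero as $\beta SAH^2\to0$, at a rate depending only on $u$.*

The last theorem concerns risk-neutral value iteration with a large bonus. Before episode $k$, let $N_z$ be the number of visits to $z$, and let $\hat P_z$ be the empirical transition law. The algorithm **B-VI** plays greedily with respect to $Q_H^k=r_H$ and

$$Q_h^k(s,a)=r(z)+\min\Big\{H-h,\ \hat P_zV^k_{h+1}+\frac B{N_z}\Big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a).$$

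The minimum is $H-h$ when $N_z=0$.

**Theorem 4.** *Suppose that $OCE(X)\ge-\beta^{-1}\log E[e^{-\beta X}]$ for all $X$. With $B=\beta H^2K+H\sqrt{K/A}$,*

$$LR(P,\textbf{B-VI},K)=O\Big(\big(\beta SAH^3K+H^2S\sqrt{AK}\big)\log(2SAK)\Big).$$

### 4.1 Examples and Comparisons to Related Work

#### 4.1.1 Entropic Risk and the Mean-variance Model

**Corollary 1.** *Under Assumption 1, both models satisfy $\Gamma^*=\Theta(\min\{H,\beta SAH^3\})$ for all $\beta>0$, with absolute constants. If $S,A,H/\ell\to\infty$ and $\beta SAH^2\to0$, then*

$$\Gamma^*\sim\beta SAH^3/24.$$

With a known model, the entropic risk premium of an episode is at most $\beta H^2/8$. The price of learning can thus exceed it by a factor of order $SAH$, however many episodes there are.

Theorem 4 applies to entropic risk. Since $\chi^2\ge\mathrm{KL}$, it also applies to the mean-variance model, with $2\beta$ in place of $\beta$. In both cases B-VI is minimax optimal up to a logarithm once $K\ge1/(\beta^2AH^2)$. Algorithms designed for (1), including the OCE-VI algorithm of Xu et al. (2023), are far from optimal when $\beta$ is small.

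**Proposition 1.** *Take either model, with any $\beta>0$, $S\ge3$ and $A\ge2$. Suppose that an algorithm makes (1) equal to $o(K)$ on every MDP. Then for each $\varepsilon\in(0,1)$ there is an MDP on which its lifetime regret is at least $(H-1-\varepsilon)K-o(K)$.*

#### 4.1.2 Iterated CVaR

Here $\omega=0$, so (5) is of order $\sqrt K$, polynomial in $H$ and logarithmic in $1/\alpha$. In contrast, Du et al. (2023) show that (1) can be $\Omega(\sqrt{AK/\alpha^{H-1}})$. Informally, an adverse distortion that sends the agent to a rare state also lets her learn about it, and the lifetime value takes this into account.

#### 4.1.3 A Utility That Is Linear Near Zero

Let $u(t)=\min\{1,t,2t+1\}$ and $\beta\le1/H$. Then $u_\beta$ is linear on $[-H,H]$, so all episodic values and regret (1) are exactly risk neutral. Under $u$, however, a fair gamble between $0$ and $4$ has OCE equal to $1$, while gambles of range at most $1$ carry no premium. Hence $1/16\le\kappa(u)\le1$. By Theorem 3, the price of learning is of order $\beta SAH^3$ for small $\beta$. The curvature of $u$ at zero therefore does not determine it.

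### 4.2 Discussion of Tightness

Theorem 1 is exact, but it gives no rate for the $o(K)$ term. The explicit bound (5) uses an upper estimate of $\Gamma^*$ instead. Theorem 2 fixes the dependence on $S$ and $A$ for every utility and leaves a factor $H$, which Theorem 3 and Corollary 1 remove in the cases they cover. We do not claim that the $\sqrt K$ terms are optimal. For coherent OCEs, the randomized algorithm of Appel and Kosoy (2025) has a better polynomial factor.

## 5 Proof Sketch of Theorem 1

**Step 1: The lower bound.** Fix $\mu$ and let $q$ collect the minimizers in (3). By (2), the lifetime value under any $P$ is at most the expected sum of rewards and penalties under $q$. The learner's behavior under $q$ does not depend on $P$. Averaging over $\mu$ therefore bounds her lifetime value by $KW^\mu$.

**Step 2: A pathwise guarantee.** Let $\Gamma_L$ be the analogue of $\Gamma$ for (4). Exponential weights show that, on every path and for every $P\in\mathcal N$,

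$$\text{total reward}\ \ge\ K(V^P-\Gamma_L)+\text{total payoff of the bets of }P-o(K).$$

The recursive OCE of those bets under $P$ is nonnegative. By monotonicity, the lifetime regret is at most $K\Gamma_L+o(K)$.

**Step 3: Removing the regularization.** Two compactness arguments, one over $q$ and one over $\mu$, give $\Gamma_L\downarrow\Gamma$.

## 6 Conclusion and Future Work

We have determined the minimax cost of learning for an agent who applies her recursive OCE to the learning process itself. The cost per episode vanishes only for coherent OCEs. For entropic risk and the mean-variance model, it grows linearly with the number of state-action pairs until it reaches order $H$.

It remains open to find the rate of convergence in Theorem 1, the exact dependence on $H$ for general utilities, and an efficient algorithm that attains $\Gamma(r)$.

## Appendix A. Preliminary Lemmas

Write $\mathrm{TV}$ for total variation distance and $G_k$ for the total reward in episode $k$.

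**Lemma 1.**

(a) *The map $p\mapsto OCE_p(X)$ is convex. If $X$ takes values in $[0,y]$, then $|OCE_p(X)-OCE_{p'}(X)|\le|u(-y)|\,\mathrm{TV}(p,p')$. Consequently, $|V^P-V^{P'}|\le H|u(-H)|\max_z\mathrm{TV}(P_z,P'_z)$.*

(b) *The function $\delta_y$ is continuous and nonincreasing on $(0,1]$, with values in $[0,y]$.*

(c) *The supremum defining $\delta_y$ may be restricted to $X=y'\xi$, where $0<y'\le y$ and $\xi$ is Bernoulli.*

*Proof.* (a) The OCE is a supremum of affine functions of $p$. For $\lambda\in[0,y]$, concavity bounds the oscillation of $u(X-\lambda)$ by $u(y-\lambda)-u(-\lambda)\le|u(-y)|$, as observed by Xu et al. (2023). This gives the Lipschitz bound. The last claim follows by backward induction.

(b) By (2), $w\,OCE_p(X/w)=\min_q\{qX+wD(q\|p)\}$. This is concave and nondecreasing in $w>0$, and it lies in $[0,y]$. So the formula for $\delta_y$ defines a finite, convex, nonincreasing function on $(0,\infty)$ that is at most $y$ and vanishes at $1$.

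(c) Let $\lambda$ be optimal for $X/w$. The first-order condition gives supergradients $\Lambda(x)\in\partial u(x/w-\lambda)$ with $E[\Lambda(X)]=1$. The laws on the support of $X$ that satisfy this equation form a polytope whose vertices have at most two atoms. Write the law of $X$ as a mixture, with weights $\alpha_j$, of such vertex laws, and let $X_j$ have the $j$-th law.

The same $\lambda$ is optimal for each $X_j/w$, so $OCE(X/w)=\sum_j\alpha_jOCE(X_j/w)$. By (a), $OCE(X)\le\sum_j\alpha_jOCE(X_j)$. Hence some $X_j$ gives at least as large a difference as $X$. Subtracting $\min X_j$ leaves that difference unchanged. ∎

In the next lemma, $z_t$ is the triple visited at time $t\le KH$ and $s'_t$ is the state that follows it.

**Lemma 2.** *Let $P$ be the true kernel.*

(a) *For every algorithm and every kernel $q$,*
$$J\le E_q\sum_t\big[r(z_t)+D(q_{z_t}\|P_{z_t})\big],$$
*where $E_q$ refers to running the algorithm with transitions drawn from $q$.*

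(b) *Suppose that the algorithm is deterministic and that $\sum_tr(z_t)\ge C+\sum_tY_t(s'_t)$ on every path. Suppose also that each $Y_t$ is determined by the history at time $t$ and satisfies $OCE_{P_{z_t}}(Y_t)\ge-\epsilon$. Then $J\ge C-KH\epsilon$.*

*Proof.* For (a), apply $OCE_{P_z}(X)\le q_zX+D(q_z\|P_z)$ backward in time. For (b), monotonicity and shift additivity give, by backward induction on $t$,

$$\sum_{i<t}r(z_i)+J_t\ge C+\sum_{i<t}Y_i(s'_i)-(KH-t+1)\epsilon.$$

Take $t=1$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Preparations

For $L>0$, define

$$D_L(q\|p)=\sup\{-qY-\|Y\|^2/L:\ OCE_p(Y)\ge0\}.$$

The objective is zero at $Y=0$ and negative when $\|Y\|>L$. So adding the constraint $\|Y\|\le L$ does not change the supremum. It follows that $0\le D_L\le L$ and that $D_L$ is $L$-Lipschitz in $q$ for the $\ell_1$ norm. By (2), $D_L\uparrow D$ as $L\to\infty$.

Define $W^{\mu,L}$ and $\Gamma_L(r)$ like $W^\mu$ and $\Gamma(r)$, with $D_L$ in place of $D$.

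**Lemma 3.** *For every $P\in\mathcal P$,*

$$LR(P,\textbf{OCE-Pool},K)\le K\Gamma_L(r)+KH^2/L+S^2AH^2L\iota+1.$$

*Proof.* Fix an episode, with weights $\mu$ and total reward $G$. In (4), replace the minimum over $s'$ by a minimum over distributions $q$. The objective is linear in $q$. It is continuous and concave in $(Y_P)$, which ranges over a compact convex set. The minimax theorem and backward induction therefore give $\hat V_h=W_h^{\mu,L}$.

Since the action played is greedy, (4) implies

$$\sum_P\mu(P)\Big[Y_{P,z_h}(s_{h+1})+\frac{\|Y_{P,z_h}\|^2}L\Big]\le r(z_h)+\hat V_{h+1}(s_{h+1})-\hat V_h(s_h).\tag{6}$$

Summed over $h<H$, the right side equals $G-W^{\mu,L}$.

Let $x_P$ be the increment of $Z_P$, and put $\eta=1/(HL)$. Since $L\ge H$, we have $|\eta x_P|\le1$. Since $x_P$ is a sum of $H$ terms, the Cauchy–Schwarz inequality gives

$$\eta x_P^2\le\frac{H^2}L+\sum_{h<H}\frac{\|Y_{P,z_h}\|^2}L.$$

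Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (6), we obtain

$$\frac1\eta\log\sum_P\mu(P)e^{\eta x_P}\le\sum_P\mu(P)(x_P+\eta x_P^2)\le G+\Gamma_L(r)+\frac{H^2}L.$$

The left side is the increment of $\eta^{-1}\log\sum_Pe^{\eta Z_P}$. Summing over episodes shows that, on every path and for every $P'\in\mathcal N$,

$$\sum_kG_k\ge KV^{P'}+\sum_tY_t(s'_t)-K\Gamma_L(r)-\frac{KH^2}L-HL\log|\mathcal N|.\tag{7}$$

Here $Y_t$ is the bet of $P'$ at time $t$, and $Y_t=0$ at resets.

Now let $P$ be the true kernel, and put $\epsilon=S/m\le1/2$. Round each entry of $(1-\epsilon)P_z$ up to a multiple of $1/m$, and place any remaining mass on one state. This gives $P'\in\mathcal N$ with $P'_z=(1-\epsilon)P_z+\epsilon\nu_z$ for some distributions $\nu_z$. By Lemma 1(a), any bet $Y$ for $P'$ at $z$ satisfies

$$0\le OCE_{P'_z}(Y)\le(1-\epsilon)OCE_{P_z}(Y)+\epsilon L,$$

so $OCE_{P_z}(Y)\ge-2\epsilon L$. The same lemma gives $V^{P'}\ge V^P-\epsilon H|u(-H)|$. Apply Lemma 2(b) to (7). The rounding costs at most $\epsilon KH(2L+|u(-H)|)\le1$. ∎

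**Lemma 4.** *The minima in (3) are attained, and $\Gamma_L(r)\downarrow\Gamma(r)$ as $L\to\infty$.*

*Proof.* We use the following fact twice. If lower semicontinuous (lsc) functions $f_L$ on a compact space increase to $f$, then $f$ attains its minimum and $\min f_L\uparrow\min f$. It follows by intersecting the nested, nonempty, compact sets $\{f_L\le\sup_{L'}\min f_{L'}\}$.

As $X$ ranges over all functions, $Y=X+\max\{0,-OCE_p(X)\}$ ranges over the feasible set defining $D_L$. For fixed $X$, this $Y$ is continuous in $p$ by Lemma 1(a). Thus $D_L$ is a supremum of continuous functions of $(q,p)$, and so it is lsc.

Since $D_L$ is also bounded and Lipschitz in $q$, the map $(q,\mu)\mapsto\int D_L(q\|P_z)\mu(dP)$ is lsc, with the weak topology on $\mu$. Minimizing over the compact simplex and maximizing over finitely many actions preserve this property. By backward induction, $\mu\mapsto W_h^{\mu,L}(s)$ is lsc.

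Fix $\mu$ and suppose that $W_{h+1}^{\mu,L}\uparrow W_{h+1}^\mu$. By monotone convergence, the regularized objective in $q$ increases to the objective in (3). The fact above shows that the minimum in (3) is attained and that $W_h^{\mu,L}\uparrow W_h^\mu$. By induction, $W^{\mu,L}\uparrow W^\mu$.

Finally, $V^P$ is continuous in $P$, and the probability measures on $\mathcal P$ form a weakly compact set. Apply the fact to $f_L(\mu)=W^{\mu,L}-\int V^P\mu(dP)$. ∎

### B.2 Proof of Theorem 1

Fix $\mu$ with $W^\mu<\infty$, and let $q=(q_z)$ attain the minima in (3). Then $W^\mu$ is the optimal expected return in the MDP with kernel $q$ and rewards

$$\tilde r(z)=r(z)+\int D(q_z\|P_z)\mu(dP).$$

By Lemma 2(a), for every $P$,

$$LR(P,\mathbf{algo},K)\ge KV^P-E_q\sum_t\big[r(z_t)+D(q_{z_t}\|P_{z_t})\big].$$

The law defining $E_q$ does not depend on $P$. Integrating over $\mu$ and using Tonelli's theorem gives

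$$\sup_PLR(P,\mathbf{algo},K)\ge K\int V^P\mu(dP)-E_q\sum_t\tilde r(z_t)\ge K\Big(\int V^P\mu(dP)-W^\mu\Big).$$

Taking the supremum over $\mu$ proves the lower bound. The upper bound follows from Lemmas 3 and 4, because $L\to\infty$ and $L\iota=o(K)$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Preparations

**Lemma 5.** *For all $r$ and $L>0$,*

$$\Gamma_L(r)\le\sum_{h=1}^{H-1}\sup_d\sum_{s,a}d(s,a)\,\delta_{H-h}(d(s,a))+\frac{SA(H-1)H^2}L,$$

*where $d$ ranges over distributions on state-action pairs, and terms with $d(s,a)=0$ are omitted.*

*Proof.* Put $g_h(w)=\delta_{H-h}(w)+H^2/(wL)$. Let $X$ take values in $[0,H-h]$, and let $w\in(0,1]$. The function $Y=X/w-OCE_p(X/w)$ has zero OCE and norm at most $H/w$. Using it in the definition of $D_L$ gives

$$OCE_p(X)-qX\le wD_L(q\|p)+g_h(w).\tag{8}$$

Fix $\mu$, and let $q$ be a minimizing kernel for $W^{\mu,L}$. For a policy $\pi$, let $d^\pi(z)$ be the probability of visiting $z$ under $q$. As $\pi$ ranges over randomized policies, these vectors form a polytope. Let $\mathcal R$ be the set of triples with $h<H$ that some policy visits with positive probability. Choose $d$ in the polytope to maximize

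$$\langle d,r\rangle+\sum_{z\in\mathcal R}\int_1^{d(z)}g_h(w)\,dw.$$

The integrals contain a logarithmic barrier, so a maximizer exists and is positive on $\mathcal R$. By Lemma 1(b), the objective is differentiable there. First-order optimality gives, for every $\pi$,

$$\langle d^\pi,r\rangle+\sum_{z\in\mathcal R}d^\pi(z)g_h(d(z))\le\langle d,r\rangle+\sum_{z\in\mathcal R}d(z)g_h(d(z)).\tag{9}$$

Given $P$, let $\pi$ be optimal for $P$. Telescoping its Bellman equation along a trajectory drawn from $q$ yields

$$V^P=\langle d^\pi,r\rangle+\sum_{z\in\mathcal R}d^\pi(z)\big[OCE_{P_z}(V^P_{h+1})-q_zV^P_{h+1}\big].$$

Apply (8) with $w=d(z)$. Then use $d^\pi(z)\le1$ on the penalty terms and (9) on the others:

$$V^P\le\langle d,r\rangle+\sum_{z\in\mathcal R}d(z)D_L(q_z\|P_z)+\sum_{z\in\mathcal R}d(z)g_h(d(z)).$$

After integration over $\mu$, the first two terms are the expected return of a policy in a risk-neutral MDP whose optimal value is $W^{\mu,L}$. The last term is at most the claimed bound. ∎

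We now construct the hard instances. There are two absorbing states, *good* and *bad*. The other $S-2$ states are *lanes*, and $s_1$ is one of them. During the first $\ell$ steps, moves among lanes are deterministic and arranged so that every lane can be reached at step $\ell+1$. For $\ell<h<H$, action $1$ keeps the agent in her lane. Every other lane triple at these steps is an *arm*, which leads to the good or the bad state.

Given $c_1,\dots,c_H\in[0,1]$, the good state pays $c_h$ at step $h$ and the bad state pays nothing. The *stake* of an arm at step $h$ is $\sum_{j>h}c_j$. Let $\xi$ be Bernoulli with mean $p$, and put $\theta(y)=OCE(y\xi)/y$. By concavity, $\theta$ is nonincreasing, with values in $[0,1]$. We identify a law on the two absorbing states with its probability of the good state.

**Lemma 6.** *Let $\mathcal I$ be a nonempty set of arms with positive stakes $y_i$, and let $T\ge\sum_{i\in\mathcal I}y_i$. Then*

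$$\Gamma^*\ge\frac1T\sum_{i\in\mathcal I}y_i^2\,[\theta(y_i)-\theta(T)].$$

*Proof.* Let every lane pay $\theta(T)c_h$ at step $h$. Staying in the lanes then earns $v=\theta(T)\sum_hc_h$. By (2), there is $q$ with $T\theta(T)=qT+D(q\|p)$.

In the kernel $P^0$, arms in $\mathcal I$ reach the good state with probability $q$, and all other arms lead to the bad state. The kernel $P^i$ is the same, except that arm $i$ has probability $p$. Give $P^i$ mass $y_i/T$, and give $P^0$ the rest.

Use $P^0$ as a candidate for the minima in (3). The averaged penalty is $(y_i/T)D(q\|p)$ at arm $i$ and zero elsewhere. The continuation value of arm $i$ is therefore at most

$$qy_i+(y_i/T)D(q\|p)=y_i\theta(T),$$

which is what staying in the lane earns. Backward induction gives $W^\mu\le v$.

On the other hand, $V^{P^0}\ge v$. Going to arm $i$ shows that $V^{P^i}\ge v+y_i[\theta(y_i)-\theta(T)]$. Averaging over $\mu$ proves the claim. ∎

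### C.2 Proof of Theorem 2

*Upper bounds.* Fix a layer in Lemma 5, and note that $\delta_{H-h}\le\delta_H$. The pairs with $d(s,a)\le1/(SA)$ contribute at most $SA\,\omega(1/(SA))$. The others contribute at most $\delta_H(1/(SA))\le SA\,\omega(1/(SA))$. Hence

$$\Gamma_L(r)+H^2/L\le2SAH\,\omega(1/(SA))+SAH^3/L.$$

Letting $L\to\infty$ bounds $\Gamma^*$. Taking $L=\sqrt{HK/S}$ and using Lemma 3 gives (5).

*Lower bound.* Fix $p$, $y\in(0,H]$ and $0<w\le1/(SAH)$. Let $c_h=0$ for $h\le\lfloor H/2\rfloor$, and let $c_h=y/(2\lceil H/2\rceil)$ afterwards. Let $\mathcal I$ consist of all arms at steps up to $\lfloor H/2\rfloor$. Each has stake $y/2$, and Assumption 1 gives

$$|\mathcal I|=(S-2)(A-1)(\lfloor H/2\rfloor-\ell)\ge SAH/16.$$

Apply Lemma 6 with $T=y/w$. Since $\theta(y/2)\ge\theta(y)$,

$$\Gamma^*\ge\frac{SAH}{64}\,wy\,[\theta(y)-\theta(y/w)]=\frac{SAH}{64}\,w\,\big[OCE(y\xi)-w\,OCE(y\xi/w)\big].$$

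Take the supremum and use Lemma 1(c).

*The ratio.* Let $t=1/(SAH)$. For $t<w\le Ht$ we have $w\delta_H(w)\le Ht\,\delta_H(t)$. Thus $\omega(Ht)\le H\omega(t)$.

*Coherence.* A coherent OCE has $\omega=0$, and so $\Gamma^*=0$. Conversely, suppose that $\Gamma^*=0$. Then $\delta_H$ vanishes near zero, and hence on $(0,1]$ by Lemma 1(b). By shift additivity, $OCE(cX)=c\,OCE(X)$ whenever $c\ge1$ and $X$ has range at most $H$. Applying this to arbitrarily small multiples of a general $X$ shows that $OCE(cX)/c$ is constant over $c>0$. ∎

### C.3 Proof of Theorem 3

In this proof, $OCE$ and $\delta_y$ refer to $u_\beta$. If $X$ takes values in $[0,y]$, then

$$w\big[OCE(X)-w\,OCE(X/w)\big]\le w^2\big[E[X/w]-OCE(X/w)\big]\le\beta\kappa(u)y^2.$$

Lemma 5 with $L\to\infty$ gives $\Gamma^*\le\beta\kappa(u)SA\sum_{j<H}j^2$, which proves the upper bound.

For the lower bound, let $\theta_1$ be the function $\theta$ for the utility $u$. For $u_\beta$ we then have $\theta(y)=\theta_1(\beta y)$. Replacing a variable in $[0,x]$ by the variable on $\{0,x\}$ with the same mean can only lower its OCE, because $u$ is concave. Therefore

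$$\kappa(u)=\sup_{p,\ x>0}\frac{p-\theta_1(x)}x.$$

Fix $p$ and $x$, and suppose that $\beta SAH^2\le x$. Apply Lemma 6 with all $c_h=1$, all arms, and $T=x/\beta$. Since $\theta_1(\beta y_i)\ge p-\kappa(u)\beta H$,

$$\Gamma^*\ge\beta\,\frac{p-\theta_1(x)-\kappa(u)\beta H}x\,(S-2)(A-1)\sum_{j=1}^{H-\ell-1}j^2.$$

The sum is at least $(H-\ell-1)^3/3$. Choose $(p,x)$ nearly optimal, and let $\beta SAH^2\to0$. ∎

### C.4 Proof of Corollary 1

Both models have the form $u_\beta$ with $\kappa(u)=1/8$. For entropic risk this is Hoeffding's lemma, which is sharp for small fair gambles. For the mean-variance model, taking $\lambda=E[X]$ gives $OCE(X)\ge E[X]-\beta\operatorname{Var}(X)/2$, with equality when the range is at most $1/\beta$. Theorem 3 and $\Gamma^*\le H$ now give the upper bound and the asymptotic formula.

By Theorem 2, it remains to bound $N\omega(1/N)$ from below, where $N=SAH\ge48$. By (2), $w\,OCE(H\xi/w)\le wD(0\|p)$.

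If $\beta H\le1$, take $p=1/2$ and $w=\min\{\beta H/8,1/N\}$. Then $OCE(H\xi)\ge3H/8$ and $wD(0\|p)\le w/\beta\le H/8$. Hence

$$N\omega(1/N)\ge\min\{\beta SAH^3/32,\ H/4\}.$$

If $\beta H>1$, take $w=1/N$ and choose $p$ with $D(0\|p)=8H$. Then $wD(0\|p)\le H/6$.

- For entropic risk, $1-p=e^{-8\beta H}$, so $OCE(H\xi)\ge H-\beta^{-1}\log(1+e^{-7\beta H})$.
- For the mean-variance model, $p/(1-p)=16\beta H$, so $OCE(H\xi)\ge pH-p^2H/32$.

Both bounds exceed $H/2$, so $N\omega(1/N)\ge H/3$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 1

### D.1 Proof of Theorem 4

Let $\bar V$ be the optimal risk-neutral value function under $P$, so that $\bar V_1(s_1)\ge V^P$. The algorithm is deterministic. The hypothesis, monotonicity and the tower property therefore give

$$LR\le\frac1\beta\log E[e^{\beta R}],\qquad R=K\bar V_1(s_1)-\sum_kG_k.$$

Draw $K$ independent next states in advance for each triple, to be used at its successive visits. Let $\hat P_{z,n}$ be the empirical law of the first $n$, and put

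$$U_h=\max_{s,a,\ n\le K}n\,\mathrm{TV}(\hat P_{z,n},P_z)^2,\qquad b=\tfrac12\log(2^SSAK).$$

The $U_h$ are independent. Hoeffding's inequality and a union bound over sets of states, $s$, $a$ and $n$ give $\Pr(U_h\ge b+t)\le e^{-2t}$. Hence

$$E[e^{cU_h}]\le e^{cb}\frac2{2-c}\le e^{c(b+1)}\qquad(0\le c\le1).\tag{10}$$

If $N_z\ge1$ and $X$ takes values in $[0,H]$, then

$$|(\hat P_z-P_z)X|\le H\sqrt{U_h/N_z}\le\frac B{N_z}+\frac{H^2U_h}{4B}.\tag{11}$$

Let $e_h=\max_s(\bar V_h(s)-V_h^k(s))_+$, so that $e_H=0$. Consider the action that is optimal for $\bar V$ at a given state. If its estimate is clipped at $H-h$, that state is not underestimated. Otherwise apply (11) to $\bar V_{h+1}$. Together these cases give $e_h\le e_{h+1}+H^2U_h/(4B)$, and so

$$\bar V_1(s_1)-V_1^k(s_1)\le\frac{H^2}{4B}\sum_{h<H}U_h.$$

At a visited triple $z$ with $h<H$ and $N_z\ge1$, (11) also gives

$$V_h^k(s_h)-r(z)-P_zV_{h+1}^k\le\frac{2B}{N_z}+\frac{H^2U_h}{4B}.$$

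When $N_z=0$ the left side is at most $H$. This happens at most $H\min\{SA,K\}\le H\sqrt{SAK}$ times. Summing over steps and episodes,

$$R\le H^2\sqrt{SAK}+2SAHB(1+\log K)+\frac{KH^2}{2B}\sum_{h<H}U_h+M,$$

where $M=\sum_k\sum_{h<H}[P_{z_h}V_{h+1}^k-V_{h+1}^k(s_{h+1})]$. This is a sum of martingale differences, each with range at most $H$. Thus $E[e^{2\beta M}]\le e^{\beta^2H^3K/2}$.

Apply the Cauchy–Schwarz inequality, and use (10) with $c=\beta KH^2/B\le1$. This yields

$$LR\le H^2\sqrt{SAK}+2SAHB(1+\log K)+\frac{KH^3(b+1)}{2B}+\frac{\beta H^3K}4.$$

Substituting $B$ completes the proof. ∎

### D.2 Proof of Proposition 1

Consider the following MDP, with no reward at step $1$. At that step, one risky action leads with probability $p$ to an absorbing state that pays $1$ per step, and otherwise to an absorbing state that pays nothing. Every other action keeps the agent at $s_1$ for the rest of the episode, where she earns $\varepsilon/2$ in total.

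When $p=0$, each risky play adds $\varepsilon/2$ to (1). The expected number of risky plays under this kernel is therefore $o(K)$.

By Lemma 1(a), there is $p<1$ with $V^P\ge H-1-\varepsilon/2$. In both models $D(0\|p)$ is finite. Apply Lemma 2(a), taking for $q$ the kernel with success probability zero. This gives

$$J\le K\varepsilon/2+o(K)\,D(0\|p),$$

and hence $LR\ge(H-1-\varepsilon)K-o(K)$. ∎
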